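\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\ $\blacksquare$\medskip}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\S{{\mathbb S}}
\def\ep{\epsilon}
\def\ch{\mathrm{ch}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\diag{\mathrm{diag}}
\def\db{\bar\partial}
\def\smin{\sigma_{\min}}
\def\sps{\sigma^{\S}_{\ep}}

\title{Structured pseudospectra of matrix polynomials are spectral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
First, we prove that the structured $\ep$-pseudospectrum of a symmetric, skew-symmetric, Hermitian, skew-Hermitian, even or odd matrix polynomial $P$ is a complete $K$-spectral set for its companion matrix, provided that $\ep$ is below the least singular value of the leading coefficient. Here $K\le c\,\kappa^2\log(2\kappa)$, where $\kappa=\nrm{P}_2/\ep$ and $c$ depends only on the degree. The bound is independent of the size of $P$ and holds even when the set has empty interior. The same is true for complex Hamiltonian matrices and for real matrices of norm at least $\ep$, but not for real Hamiltonian matrices. The exponent $2$ is optimal already for pencils and matrices. Next, if the Hamiltonian pseudospectrum of a complex Hamiltonian matrix $H$ lies on the imaginary axis, we reduce $K$ to $1+\|H\|/\ep$, which is of optimal order. Finally, we show that the structured distance from a complex Hamiltonian matrix with simple eigenvalues to one with a multiple eigenvalue is the level at which components of its structured pseudospectrum first meet.}

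\medskip
\noindent{\bf Keywords.} Structured matrix polynomial, structured backward error, pseudospectrum, spectral set, strong stability.

\noindent{\bf AMS subject classifications.} 15A60, 47A25, 15A22, 65F15, 65F35

\section{Introduction}

Pseudospectra are useful largely because they bound functions of a matrix. The resolvent of $A$ has norm $1/\ep$ on the boundary of $\sigma_\ep(A)$, so Cauchy's formula gives
\begin{equation}\label{cauchy}
\|f(A)\|\le\frac{\mathrm{length}(\partial\sigma_\ep(A))}{2\pi\ep}\,\max_{\sigma_\ep(A)}|f|.
\end{equation}
Estimates for transient growth and for the convergence of polynomial iterations follow from this inequality; see \cite{TE}, and \cite{EK} for pencils.

For a structured problem it is natural to admit only perturbations with the same structure. Adhikari and Alam \cite{AA} computed the structured backward errors of eigenpairs for eight classes of matrix polynomials and used them to study structured pseudospectra. In the spectral norm these agree with the unstructured ones for symmetric and skew-symmetric polynomials. For Hermitian and $H$-even polynomials they agree along one axis. Away from that axis the structured set can be much smaller. It may consist of line segments, and the resolvent may be unbounded on its boundary, so that (\ref{cauchy}) has no evident analogue.

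It has therefore been questioned whether structured pseudospectra say anything about the behaviour of the unperturbed problem; see \cite[Section 50]{TE} and \cite{Tr}. Recent bounds for structured problems, such as those in \cite{GL,NN}, still use unstructured resolvent norms. We show that structured pseudospectra alone control the whole functional calculus. The results are as follows.

First, for all eight classes, and under the condition on the leading coefficient stated above, the structured pseudospectrum is a complete $K$-spectral set for the companion matrix (Theorem~\ref{main}). The set is not enlarged, nothing is assumed about its shape or about the eigenvalues, and $K$ is independent of the dimension. The same holds for complex Hamiltonian matrices and for real matrices.

Second, the constant is optimal up to logarithmic factors for pencils and matrices, even if the larger unstructured pseudospectrum is used (Theorem~\ref{lower}). The conclusion does depend on the structure: it fails for real Hamiltonian matrices (Remark~\ref{fail}).

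Third, we obtain a quantitative form of Krein's strong stability theorem. If no complex Hamiltonian perturbation of norm at most $\ep$ moves an eigenvalue of $H$ off the imaginary axis, then $H$ has an eigenvector matrix of condition number at most $1+\|H\|/\ep$ (Theorem~\ref{krein}).

Finally, we treat a structured distance problem of the kind envisaged at the end of \cite{AA}. Coalescence of structured pseudospectra gives the structured distance to a multiple eigenvalue exactly for complex Hamiltonian matrices, and within a factor $\sqrt2$ for the four classes of polynomials defined by the conjugate transpose (Theorem~\ref{wilk}).

The closest earlier work is the local spectral theory of Lancaster, Langer, Markus and Matsaev \cite{LaMM,LMM}. It shows that near an interval of definite type the resolvent grows to first order and a local spectral function exists. We use both mechanisms in quantitative form. The new step is to extract them, with uniform constants, from a single structured pseudospectrum, and to join them to the two-dimensional part of that set. The joining uses the Cauchy--Green calculus of Dyn'kin \cite{Dy}. The backward error formulas come from \cite{AA}; for Hamiltonian matrices see \cite{ABKMM,Ka}. Qualitative strong stability is classical \cite{GLR}. The unstructured coalescence theorem is due to Alam and Bora \cite{AB}, and to Ahmad and Alam \cite{AhA} for polynomials. Coalescence of imaginary eigenvalues under Hamiltonian perturbations is analyzed in \cite{ABKMM}, and structured coalescence is used for estimation in \cite{NR}.

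Section~2 fixes notation and states the main theorem. Section~3 gives a criterion for spectral sets, which Section~4 verifies for each structure. Section~5 contains the lower bound and the counterexample. Section~6 treats strong stability and the distance problem.

\section{Structured polynomials and spectral sets}

Let $P(z)=\sum_{j=0}^m z^jA_j$, where $m\ge1$, $A_j\in\C^{n\times n}$ and $A_m$ is nonsingular. For $*\in\{T,H\}$ put $P^*(z)=\sum_j z^jA_j^*$. The eight structures $\S$ are the following.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Condition & $*=T$ & $*=H$\\ \hline
$P^*(z)=P(z)$ & symmetric & Hermitian\\
$P^*(z)=-P(z)$ & skew-symmetric & skew-Hermitian\\
$P^*(z)=P(-z)$ & $T$-even & $H$-even\\
$P^*(z)=-P(-z)$ & $T$-odd & $H$-odd\\ \hline
\end{tabular}
\end{center}
We write $\|\cdot\|$ for the Euclidean and spectral norms. As in \cite{AA}, put $\nrm{P}_M=(\sum_j\|A_j\|_M^2)^{1/2}$ for $M\in\{2,F\}$, and
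$$\sps(P)=\bigcup\{\sigma(P+\Delta P):\ \Delta P\in\S,\ \deg\Delta P\le m,\ \nrm{\Delta P}_M\le\ep\}.$$
This set is compact if $\ep<\smin(A_m)$. The structured backward error $\eta_M^\S(z,x)$ is the least norm of such a $\Delta P$ with $(P+\Delta P)(z)x=0$. The companion matrix $C_P$ acts on $(\xi_0,\dots,\xi_{m-1})\in\C^{mn}$ by
$$C_P(\xi_0,\dots,\xi_{m-1})=(\xi_1,\dots,\xi_m),\qquad\mbox{where }\ \sum_{k=0}^mA_k\xi_k=0.$$

A complex matrix $H$ of even order is Hamiltonian if $JH$ is Hermitian, where $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. For a Hamiltonian or real matrix $A$, the set $\sps(A)$ is the union of the spectra of $A+E$ over all Hamiltonian, respectively real, $E$ with $\|E\|_M\le\ep$.

A compact set $X\supset\sigma(G)$ is a {\it complete $K$-spectral set} for a matrix $G$ if
$$\|F(G)\|\le K\max_{z\in X}\|F(z)\|,\qquad F(G):=\sum_{\lambda\in\sigma(G)}\mathop{\rm Res}_{z=\lambda}F(z)\otimes(z-G)^{-1},$$
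for every matrix-valued function $F$, of any size, that is holomorphic near $X$.

\begin{theorem}\label{main}
Let the pseudospectra be defined by either norm $M\in\{2,F\}$.
\begin{enumerate}
\item Let $\S$ be one of the eight structures, let $P\in\S$ have degree $m\ge1$, and let $0<\ep<\smin(A_m)$. Put $\kappa=\nrm{P}_2/\ep$. Then $\sps(P)$ is a complete $K$-spectral set for $C_P$ with
$$K\le c\,\kappa^2\log(2\kappa),$$
where $c$ depends only on $m$.
\item Let $A$ be a complex Hamiltonian matrix or a real matrix, let $0<\ep\le\|A\|$, and put $\kappa=\|A\|/\ep$. Then $\sps(A)$ is a complete $K$-spectral set for $A$ with the same bound and an absolute constant $c$.
\end{enumerate}
\end{theorem}

In particular, if $G$ is $C_P$ or $A$, and $X$ is its structured pseudospectrum, then
$$\|e^{tG}\|\le K\max_{z\in X}|e^{tz}|,\qquad \|(w-G)^{-1}\|\le\frac{K}{\mathrm{dist}(w,X)}\quad(w\notin X).$$
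Likewise $k$ steps of GMRES reduce the residual by at least the factor $K\min_p\max_X|p|$, where $\deg p\le k$ and $p(0)=1$.

From now on $c$ denotes positive constants that depend only on $m$ and may change from line to line. We put
$$\Lambda(z)=[1,z,\dots,z^m]^T,\qquad \jp z=(1+|z|^2)^{1/2},\qquad \ch(z,w)=\frac{|z-w|}{\jp z\jp w}.$$
Thus $\ch$ is the chordal metric on the Riemann sphere, and $\|\Lambda(z)\|$ is comparable to $\jp z^m$. We always write $y=\im z$.

\section{A criterion for spectral sets}

We begin by relating $W(z):=(z-C_P)^{-1}$ to $P(z)^{-1}$.

\begin{lemma}\label{comp}
Suppose that $\nrm{P}_2\le2$. Then
$$\|W(z)\|\le c\left(\jp z^{-1}+\jp z^{m-2}\|P(z)^{-1}\|\right).$$
If $t$ is a simple pole of $P^{-1}$ with residue $\Gamma_t$, then $t$ is a simple pole of $W$. Each $n\times n$ block of its residue $\Pi_t$ has the form $\sum_kq_k\Gamma_tA_k$, with scalars $|q_k|\le c\jp t^{m-2}$.
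\end{lemma}

\pf The equation $(z-C_P)\xi=b$ reads $z\xi_i-\xi_{i+1}=b_i$ for $0\le i<m$, together with $\sum_kA_k\xi_k=0$. Express every $\xi_k$ through $\xi_i$ and $b$. This shows that the $(i,l)$ block of $W(z)$ is $P(z)^{-1}Q_{il}(z)$, where
$$Q_{il}(z)=\sum_{k>l}z^{i+k-l-1}A_k\quad(i\le l),\qquad Q_{il}(z)=-\sum_{k\le l}z^{i+k-l-1}A_k\quad(i>l).$$
These polynomials are bounded by $c$ for $|z|\le1$, and they have degree at most $m-2$ if $i\ne l$. For $i=l$ and $|z|\ge1$, use $Q_{ll}(z)=z^{-1}P(z)-\sum_{k\le l}z^{k-1}A_k$ and $\Gamma_tP(t)=0$. Both assertions follow.\eop

The next theorem describes a set $X$ with two parts. One is a neighbourhood of a ``core'' $Y$. The other consists of real eigenvalues, around which $X$ need not contain any disc. For real $t$ and $\delta>0$ put
$$B(t)=\{z:\ |z-t|\le\delta\jp t^2/10\}.$$
If $\jp t\le1/\delta$, then every $z\in B(t)$ satisfies
\begin{equation}\label{disc}
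0.9\jp t\le\jp z\le1.1\jp t,\qquad \ch(z,t)\le\delta/9.
\end{equation}

\begin{theorem}\label{crit}
Let $\nrm{P}_2\le2$, $L\ge1$ and $0<\delta\le1/2$. Suppose that every eigenvalue $\lambda$ of $P$ satisfies $\jp\lambda\le1/\delta$. Let $X\supset\sigma(P)$ be compact, let $Y\subset\C$ be closed, and assume the following.
\begin{enumerate}
\item[(a)] Every $z\in\C$ with $\ch(z,Y)\le\delta$ belongs to $X$.
\item[(b)] If $z\notin Y\cup\R$, then $P(z)$ is invertible and $\|P(z)^{-1}\|\le L\jp z^{2-m}/|y|$.
\item[(c)] If $t_0\in\R\setminus Y$ is an eigenvalue and $B(t_0)$ contains more than one real eigenvalue, then these are simple poles of $P^{-1}$, and their residues are all positive semidefinite or all negative semidefinite.
\end{enumerate}
Then $X$ is a complete $K$-spectral set for $C_P$ with $K\le cL\delta^{-1}\log(1/\delta)$.
\end{theorem}

\pf Let $F$ be holomorphic near $X$, with $\max_X\|F\|\le1$. By (b), every eigenvalue outside $Y$ is real and is a simple pole of $P^{-1}$. By (b) and Lemma~\ref{comp},
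\begin{equation}\label{Wbound}
\|W(z)\|\le cL/|y|\qquad(z\notin Y\cup\R).
\end{equation}
Let $\mathcal T$ be the set of eigenvalues $t$ with $\ch(t,Y)\ge\delta/4$.

\smallskip
{\it Step 1: a cutoff function.} On the sphere, convolve the indicator of $\{\ch(\cdot,Y)\le\delta/2\}$ with a smooth radial kernel of radius $\delta/4$. The result $\chi_0$ takes values in $[0,1]$. It equals $1$ where $\ch(\cdot,Y)\le\delta/4$ and $0$ where $\ch(\cdot,Y)\ge3\delta/4$, and its spherical derivatives of order $j\le2$ are $O(\delta^{-j})$.

Since $X$ is bounded, (a) gives $\ch(\infty,Y)\ge\delta$. Hence the support of $\chi_0$ is a compact subset of $X$ on which $\jp z\le4/\delta$. Put $h=h(z)=\delta\jp z^2$. In the coordinate $z$, the first and second derivatives of $\chi_0$ are then bounded by $c/h$ and $c/h^2$.

Fix a smooth function $\beta$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$, and set
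$$\chi=\chi_0+2iy\,\beta(y/h)\,\db\chi_0.$$
Then $\chi=\chi_0$ on $\R$ and wherever $\chi_0$ is locally constant. Since $\db y=i/2$,
$$\db\chi=(1-\beta(y/h))\,\db\chi_0+2iy\,\db\big(\beta(y/h)\,\db\chi_0\big).$$
Therefore $\db\chi$ vanishes near $Y$, and
\begin{equation}\label{dbar}
|\db\chi|\le c\min\{1/h,\ |y|/h^2\}.
\end{equation}

Apply the Cauchy--Green formula to the compactly supported function $\chi F$. Near each eigenvalue outside $\mathcal T$ we have $\chi=1$, and the poles in $\mathcal T$ are simple. Thus
\begin{equation}\label{rep}
F(C_P)=\sum_{t\in\mathcal T}(1-\chi(t))F(t)\otimes\Pi_t-\frac1\pi\int_\C\db\chi(z)\,F(z)\otimes W(z)\,dA(z).
\end{equation}

\smallskip
{\it Step 2: the integral.} Write $z=s+iy$. By (\ref{Wbound}) and (\ref{dbar}), the integral in (\ref{rep}) has norm at most
$$\frac{cL}{\delta}\iint\frac{dy\,ds}{\jp z^2\max\{\delta\jp s^2,|y|\}}.$$
For fixed $s$, the range $|y|\le\jp s$ contributes at most $c\jp s^{-2}\log(1/\delta)$, and the remaining range at most $\jp s^{-2}$. The total is at most $cL\delta^{-1}\log(1/\delta)$.

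\smallskip
{\it Step 3: the sum.} Let $t_0\in\mathcal T$, and let $r$ be the radius of $B(t_0)$. By (\ref{disc}), this disc does not meet $Y$. On its boundary, $w(z)=1-(z-t_0)^2/r^2$ has modulus $2|y|/r$. Hence (b) and the residue theorem give
$$\Big\|\sum_{t\in\sigma(P)\cap B(t_0)}w(t)\Gamma_t\Big\|=\frac1{2\pi}\Big\|\oint_{\partial B(t_0)}w(z)P(z)^{-1}dz\Big\|\le cL\jp{t_0}^{2-m}.$$
A pole on the circle causes no difficulty, since it is cancelled by a zero of $w$. We have $w(t)\ge0$ throughout the sum, and $w(t)\ge3/4$ if $|t-t_0|\le r/2$.

Let $\mathcal G$ be a set of eigenvalues within $r/2$ of $t_0$. We claim that, for arbitrary matrices $G_t$,
\begin{equation}\label{group}
\Big\|\sum_{t\in\mathcal G}G_t\otimes\Gamma_t\Big\|\le cL\jp{t_0}^{2-m}\max_{t\in\mathcal G}\|G_t\|.
\end{equation}
This is clear if $t_0$ is the only eigenvalue in $B(t_0)$. Otherwise, by (c), we may assume that all the $\Gamma_t$ are positive semidefinite. The sum then equals $U^H\diag(G_t\otimes I)U$, where $U$ is the block column with entries $I\otimes\Gamma_t^{1/2}$. As $\|U\|^2=\|\sum_{\mathcal G}\Gamma_t\|$, the claim follows. By Lemma~\ref{comp} and (\ref{disc}), it implies $\|\sum_{\mathcal G}G_t\otimes\Pi_t\|\le cL\max\|G_t\|$.

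Now partition $\mathcal T$ by choosing a point $t_0$, removing all points within $r/2$ of it, and repeating. The chosen points are real and at chordal distance at least $\delta/21$ from one another, so there are at most $c/\delta$ of them. Hence the sum in (\ref{rep}) has norm at most $cL/\delta$.\eop

\section{Structured pseudospectra as spectral sets}

We now prove Theorem~\ref{main}. It suffices to treat $M=F$, since this gives the smaller set. Let $X$ be the structured pseudospectrum. We scale so that $\nrm{P}_2=1$, or $\|A\|=1$, and thus $\ep=1/\kappa\le1$. In each case we verify the hypotheses of Theorem~\ref{crit} with
$$L=c/\ep,\qquad \delta=c_0\ep,$$
where $c_0>0$ is sufficiently small in terms of $m$. This gives the stated bound on $K$.

An eigenvalue of $P$ with $|\lambda|\ge1$ satisfies $\ep|\lambda|^m\le\sqrt m\,|\lambda|^{m-1}$. Hence the condition $\jp\lambda\le1/\delta$ holds for polynomials, and it is obvious for matrices.

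The line spanned by $\Lambda(z)$ depends smoothly on $z$ in the Riemann sphere. Consequently, for every linear map $R$ of norm at most $1$,
\begin{equation}\label{lip}
z\mapsto\|R\Lambda(z)\|/\|\Lambda(z)\|\quad\mbox{is $c$-Lipschitz with respect to }\ch.
\end{equation}

\subsection{Symmetric, skew-symmetric, $T$-even and $T$-odd polynomials}

Let $\mathcal J\subset\{0,\dots,m\}$ be the set of indices at which the structure requires a symmetric coefficient. It consists of all, none, the even or the odd indices. Let $\Lambda_{\mathcal J}$ be the corresponding subvector of $\Lambda$. For a unit vector $x$ and $z\ne0$, put
$$a=x^TP(z)x,\qquad r=P(z)x-a\bar x,\qquad \nu(z,x)^2=\frac{|a|^2}{\|\Lambda_{\mathcal J}(z)\|^2}+\frac{2\|r\|^2}{\|\Lambda(z)\|^2}.$$
The first term is omitted if $\mathcal J$ is empty, in which case $a=0$. This is the backward error $\eta_F^\S(z,x)$ of \cite{AA}. We only need that $(z,x)$ is an eigenpair of $P+\Delta P$, and that $\nrm{\Delta P}_F=\nu(z,x)$, for
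$$\Delta A_j=\begin{cases}
-\dfrac{\bar z^ja}{\|\Lambda_{\mathcal J}\|^2}\,\bar xx^H-\dfrac{\bar z^j}{\|\Lambda\|^2}(rx^H+\bar xr^T),& j\in\mathcal J,\\[8pt]
-\dfrac{\bar z^j}{\|\Lambda\|^2}(rx^H-\bar xr^T),& j\notin\mathcal J.
\end{cases}$$

We have $a=\sum_{j\in\mathcal J}z^jx^TA_jx$. The line spanned by $\Lambda_{\mathcal J}(z)$ also extends smoothly to the sphere, so (\ref{lip}) holds with $\Lambda_{\mathcal J}$ in place of $\Lambda$. Therefore $\nu(z):=\min_x\nu(z,x)$ extends to a $c$-Lipschitz function on the sphere. Since $X$ is closed, it contains every $z\in\C$ with $\nu(z)<\ep$. Take $Y=\{z\in\C:\nu(z)\le\ep/2\}$. Then (a) holds.

A nonempty $\mathcal J$ meets both $\{0,1\}$ and $\{m-1,m\}$, so $\|\Lambda_{\mathcal J}(z)\|\ge c|z|\jp z^{m-2}$. In all four cases we obtain
$$\nu(z)\le c\,\smin(P(z))\,\jp z^{2-m}/|z|\qquad(z\ne0),$$
which proves (b). It also shows that $\nu$ vanishes at every nonzero eigenvalue. Thus only $0$ can be an eigenvalue outside $Y$. If it is, then $B(0)$ contains no other eigenvalue, for otherwise $\nu(0)\le c\delta\le\ep/2$. Hence (c) holds.

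\subsection{Hermitian, skew-Hermitian, $H$-even and $H$-odd polynomials}\label{herm}

The substitutions $P\mapsto iP$ and $P(z)\mapsto P(iz)$ are isometries that reduce these four structures to the Hermitian one. They change $C_P$ only by a unitary similarity and a rotation, and they rotate $X$ accordingly. So let $P$ be Hermitian.

Identify real polynomials of degree at most $m$, in a variable $\zeta$, with their coefficient vectors in $\R^{m+1}$. Let $\mathcal V_z$ be the subspace of those divisible by $(\zeta-z)(\zeta-\bar z)$, and let $\Theta_z$ be the orthogonal projector onto $\mathcal V_z^\perp$. The polynomial $(\zeta-z)(\zeta-\bar z)/\jp z^2$ is nonzero and depends smoothly on $z$ in the sphere. Hence $\Theta_z$ is $c$-Lipschitz with respect to $\ch$.

For a unit vector $x$ and any $z\in\C$, put
$$a(\zeta)=x^HP(\zeta)x,\qquad r=P(z)x-a(z)x,\qquad \nu(z,x)^2=\|\Theta_za\|^2+\frac{2\|r\|^2}{\|\Lambda(z)\|^2}.$$
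The Hermitian perturbation
$$\Delta A_j=-(\Theta_za)_j\,xx^H-\frac{\bar z^jrx^H+z^jxr^H}{\|\Lambda(z)\|^2}$$
has Frobenius norm $\nu(z,x)$ and makes $(z,x)$ an eigenpair. For nonreal $z$ it is the minimal perturbation of \cite{AA}. For real $z$ it need not be minimal. The backward error can jump on the real axis, but $\nu$ does not: by (\ref{lip}), the function $\nu(z):=\min_x\nu(z,x)$ is $c$-Lipschitz on the whole sphere. Take $Y=\{z\in\C:\nu(z)\le\ep/2\}$. Then (a) holds.

To prove (b), let $y\ne0$. There is a real polynomial $p$ with
$$p(z)=a(z),\qquad \|p\|\le c\,|a(z)|\jp z^{2-m}/|y|.$$
Indeed, take $p$ in the span of $1,\zeta$ if $|z|\le1$, and in the span of $\zeta^{m-1},\zeta^m$ otherwise. Then $a-p\in\mathcal V_z$, so $\|\Theta_za\|\le\|p\|$. Consequently
$$\nu(z)\le c\,\smin(P(z))\,\jp z^{2-m}/|y|,$$
and (b) follows.

To prove (c), let $t_0\in\R\setminus Y$ and $t_1\in\R\cap B(t_0)$ be eigenvalues, possibly equal, with unit eigenvectors $x_0$ and $x_1$. We claim that
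\begin{equation}\label{sign}
\big(x_0^HP'(t_0)x_0\big)\big(x_1^HP'(t_1)x_1\big)>0.
\end{equation}
Suppose not. Choose phases so that $\re x_0^Hx_1\ge0$. For $0\le\theta\le1$, let $s=(1-\theta)t_0+\theta t_1$, and let $x$ be the normalization of $(1-\theta)x_0+\theta x_1$. The latter vector has norm at least $1/\sqrt2$. By (\ref{disc}) and (\ref{lip}),
$$\|P(s)x\|\le c\delta\|\Lambda(s)\|.$$
The real number
$$x^H\,\frac{d}{ds}\Big(\frac{P(s)}{\|\Lambda(s)\|}\Big)\,x$$
is continuous in $\theta$. At the two endpoints it is a positive multiple of the respective factor in (\ref{sign}), so it vanishes for some $\theta$. For this $\theta$, the polynomial
$$p(\zeta)=a(s)\sum_js^j\zeta^j/\|\Lambda(s)\|^2$$
satisfies $p(s)=a(s)$ and $p'(s)=a'(s)$. Thus $a-p\in\mathcal V_s$ and $\|\Theta_sa\|\le|a(s)|/\|\Lambda(s)\|$. It follows that $\nu(s)\le c\delta$, and hence $\nu(t_0)\le c\delta\le\ep/2$. This contradicts $t_0\notin Y$ and proves (\ref{sign}).

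If the columns of $V$ form a basis of $\ker P(t_1)$, then by (\ref{sign}) the matrix $V^HP'(t_1)V$ is definite, with a sign independent of $t_1$. Therefore $t_1$ is a simple pole of $P^{-1}$, with residue $V(V^HP'(t_1)V)^{-1}V^H$. This proves (c), and completes the proof of the first part of Theorem~\ref{main}.

\subsection{Hamiltonian matrices}\label{ham}

Let $H$ be Hamiltonian. Put $S=-iJ$ and $G=iH$. Then $S$ is Hermitian, unitary and indefinite, and $SG$ is Hermitian. The pencil $P(z)=zS-SG$ has companion matrix $G$. Hamiltonian perturbations of $H$ correspond isometrically to Hermitian perturbations of the constant coefficient of $P$. We work with $G$ and the rotated set $X$.

Define the function
$$\nu(z)=\min\{\|P(z)x\|:\ \|x\|=1,\ x^HSx=0\},$$
which is $1$-Lipschitz in the Euclidean metric. For a minimizer $x$ and $r=P(z)x$, the number $x^Hr$ is real. Hence $E=rx^H+xr^H-(x^Hr)xx^H$ is Hermitian, $Ex=r$ and $\|E\|_F\le\sqrt2\|r\|$. So
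\begin{equation}\label{hamfat}
\{z:\sqrt2\,\nu(z)\le\ep\}\subset X.
\end{equation}
Take $Y=\{\nu\le\ep/2\}$. This set lies in $|z|\le3/2$, where the chordal and Euclidean metrics are comparable. Thus (a) holds.

Condition (b) is trivial for $|z|\ge2$. Let $|z|<2$ and $y\ne0$, and let $x$ be a unit vector with $\|P(z)x\|=\sigma:=\smin(P(z))$. Taking the imaginary part of $x^HP(z)x$ shows that $b=x^HSx$ satisfies $|b|\le\sigma/|y|$. The components of $x$ in the two eigenspaces of $S$ have squared norms $(1\pm b)/2$. Rescale both to norm $1/\sqrt2$, choosing any direction for a zero component. This gives a unit vector $x'$ with $x'^HSx'=0$ and $\|x-x'\|\le|b|$. Hence $\nu(z)\le\sigma+3|b|\le5\sigma/|y|$, which proves (b).

For (c), suppose that (\ref{sign}) fails, where now $P'=S$. The path of vectors used above then contains an $x$ with $x^HSx=0$ and $\|P(t_0)x\|\le\sqrt2|t_1-t_0|$. This puts $t_0$ in $Y$. So (\ref{sign}) holds, and (c) follows as before.

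\subsection{Real matrices}

Let $A$ be real and $P(z)=zI-A$. Let $Y$ be the set of $z$ with the following property: for some real $E$ with $\|E\|_F\le\ep/2$, the matrix $A+E$ has a two-dimensional real invariant subspace on which its eigenvalues are $z,\bar z$, counted with multiplicity. This is a compact subset of $|z|\le3/2$.

Let $z=s+iy\in Y$ and $z_1=s_1+iy_1$. By conjugation symmetry we may take $y,y_1\ge0$. In a suitable orthonormal basis, the restriction of $A+E$ to the subspace is
$$\begin{bmatrix}s&b\\-b'&s\end{bmatrix},\qquad b\ge b'\ge0,\quad bb'=y^2.$$
Replace $s$ by $s_1$. If $y_1<b$, replace $b'$ by $y_1^2/b$. If $y_1\ge b$, replace both $b$ and $b'$ by $y_1$. In either case $b$ changes by at most $|y-y_1|$ and $b'$ by at most $2|y-y_1|$. Thus a further real perturbation of Frobenius norm at most $3|z-z_1|$ makes $z_1$ an eigenvalue. This proves (a).

For (b) we may assume that $|z|<2$ and $\sigma:=\smin(P(z))<|y|/4$. Choose a unit vector $x=x_1+ix_2$ with $P(z)x=r_1+ir_2$ of norm $\sigma$, where $x_j$ and $r_j$ are real. Choose its phase so that $x_1\perp x_2$ and $\|x_1\|\ge\|x_2\|$. From $(s-A)x_2+yx_1=r_2$ we get $\|x_2\|\ge|y|/7$. The real matrix
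$$E=r_1x_1^T/\|x_1\|^2+r_2x_2^T/\|x_2\|^2$$
satisfies $(A+E)x=zx$ and $\|E\|_F\le7\sigma/|y|$. Since $z\notin Y$, we conclude that $\sigma>\ep|y|/14$, which is (b).

Finally, let $t_0\ne t_1$ be real eigenvalues with $|t_0-t_1|\le\ep/2$. Triangularize $A$ on the span of two corresponding real eigenvectors, and change the diagonal entry $t_1$ to $t_0$. This shows that $t_0\in Y$. Hence (c) holds vacuously, and Theorem~\ref{main} is proved.\eop

\section{Optimality and the role of the structure}

\begin{theorem}\label{lower}
For each of the eight structures with $m=1$, and for complex Hamiltonian and real matrices, there are examples with arbitrarily large $\kappa$ in which every admissible $K$ in Theorem~\ref{main} is at least $c\kappa^2/\log\kappa$. This remains true for scalar functions and for the unstructured pseudospectrum.
\end{theorem}

\pf Let $\ell$ be a large integer. Divide the square $[-1/8,1/8]^2\subset\C$ into $N=4\ell^2$ equal cells. Let $z_j$ be their centres, let $s_j=\pm1$ form a checkerboard pattern, and let $\Gamma$ be the union of the cell boundaries. Put
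$$D=\diag(z_j),\qquad \Sigma=\diag(s_j),\qquad e=N^{-1/2}[1,\dots,1]^T.$$
For $z\in\Gamma$,
\begin{equation}\label{grid}
\|(z-D)^{-1}\|\le16\ell,\qquad \|(z-D)^{-1}e\|^2\le c\log\ell,\qquad |e^T\Sigma(z-D)^{-1}e|\le c/\ell.
\end{equation}
The first two bounds are direct. For the third, group the cells into $2\times2$ blocks. A block at distance about $k/\ell$ from $z$, with $k\ge1$, contributes a mixed second difference of size $O(\ell/k^3)$ to $\sum_js_j/(z-z_j)$. There are $O(k)$ such blocks, and the blocks adjacent to $z$ contribute $O(\ell)$. The sum is therefore $O(\ell)$.

Choose $q$ with $2^q\le\ell/\sqrt{\log\ell}<2^{q+1}$. Let $T$ be the $q\times q$ matrix with $Te_j=e_{j+1}$ for $j<q$ and $Te_q=2^{-q}e_1$. Then
$$(z-T)^{-1}=(z^q-2^{-q})^{-1}\sum_{j<q}z^jT^{q-1-j}.$$
For $|z|\le1/4$ this matrix has norm at most $3\cdot2^q$, and its $(q,1)$ entry is $p(z)=(z^q-2^{-q})^{-1}$. Define
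$$A=\begin{bmatrix}T&e_1e^T\Sigma&0\\0&D&ee_q^T\\0&0&T\end{bmatrix},\qquad 1\le\|A\|\le2.$$
Block inversion and (\ref{grid}) give
$$\|(z-A)^{-1}\|\le c\,(\ell+2^q\sqrt{\log\ell}+4^q/\ell)\le c\ell\qquad(z\in\Gamma).$$
So $\sigma_\ep(A)$ avoids $\Gamma$ when $\ep$ is a small fixed multiple of $1/\ell$.

Let $f=s_j$ in the $j$th open cell and $f=0$ outside the square. This function is holomorphic near $\sigma_\ep(A)$, and $|f|\le1$. The $(q,1)$ entry of the upper right block of $(z-A)^{-1}$ is $p(z)^2e^T\Sigma(z-D)^{-1}e$. The same entry of $f(A)$ is therefore $N^{-1}\sum_jp(z_j)^2$. For large $\ell$ its modulus is at least $4^q/2\ge\ell^2/(8\log\ell)$.

The set $\Gamma$ is invariant under conjugation and negation. Hence the same function $f$ works for the Hamiltonian matrix $\diag(A,-A^H)$, and for a real matrix unitarily similar to $\diag(A,\bar A)$. It also works for the pencils
$$\begin{bmatrix}0&zI-A\\ \alpha(\beta zI-A^*)&0\end{bmatrix},\qquad \alpha,\beta\in\{1,-1\},\quad *\in\{T,H\}.$$
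These realize the eight structures and have companion matrices $\diag(\beta A^*,A)$. In every case $\kappa$ is comparable to $\ell$.\eop

\begin{remark}\label{fail}\rm
Theorem~\ref{main} fails, for every $K$, for real Hamiltonian matrices under real Hamiltonian perturbations. Take $H=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. Every perturbed matrix is real and has trace zero, so the pseudospectrum lies in $\R\cup i\R$. The functions $f_k(z)=z\exp(-kz^4)$ tend to zero uniformly on these two lines, while $f_k(H)=H$. The same functions show that the theorem fails for the Hermitian polynomial $P(z)=z^2$ if only its constant coefficient is perturbed.
\end{remark}

\section{Strong stability and a structured distance problem}

\subsection{Strongly stable Hamiltonian matrices}

When the pseudospectrum lies entirely on the axis, the constant becomes linear in $\kappa$. The proof uses a harmonic majorant on a slit plane, a device familiar from the theory of conjugate functions.

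\begin{theorem}\label{krein}
Let $H$ be a complex Hamiltonian matrix with $\sps(H)\subset i\R$ for some $\ep>0$, in either norm. Then $H$ has an eigenvector matrix $V$ with
$$\|V\|\,\|V^{-1}\|\le1+\|H\|/\ep.$$
In particular, $\|e^{tH}\|\le1+\|H\|/\ep$ for all real $t$. The bound on the condition number is optimal up to an absolute factor.
\end{theorem}

\pf We use the notation of Section~\ref{ham}. If an eigenvector $x$ of $G$ satisfied $x^HSx=0$, then $X$ would contain a disc by (\ref{hamfat}). So $S$ is definite on each eigenspace, and $G$ is diagonalizable with real eigenvalues. We can therefore choose $V$ with $V^{-1}GV=D$ diagonal and $V^HSV=\Sigma=\diag(\pm1)$, the sign being constant on each eigenspace. Then
$$V^{-1}=\Sigma V^HS,\qquad \|V\|\,\|V^{-1}\|=\|V\|^2,\qquad P(z)^{-1}=V(z-D)^{-1}\Sigma V^H.$$

Fix a unit vector $x$, and put $u(z)=\ep\,x^HP(z)^{-1}x$ and $\rho=\|H\|+\ep$. The residues $u_t$ of $u$ are real, and $\sum_t|u_t|=\ep\|V^Hx\|^2$.

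If $u(z)$ is real and $|u(z)|\ge1$, then $P(z)-\ep xx^H/u(z)$ is singular, so $z\in X\subset[-\rho,\rho]$. Hence $g=\re\sqrt{1-u^2}$ is harmonic on the sphere outside $[-\rho,\rho]$, and $g(\infty)=1$. Moreover,
$$2g^2=|1-u^2|+\re(1-u^2)\ge2(\im u)^2.$$
The mean value property, in the coordinate given by the Joukowski map, yields
$$\frac1{2\pi}\int_0^{2\pi}\big|\im u(\rho\cos(\theta-i\tau))\big|\,d\theta\le1\qquad(\tau>0).$$
As $\tau\to0$, the left side tends to $\sum_t|u_t|/\sqrt{\rho^2-t^2}$. Thus $\ep\|V^Hx\|^2\le\rho$, which proves the bound.

For optimality, let $n$ be even, and let $G$ be the $n\times n$ tridiagonal matrix with diagonal $0$, superdiagonal $1$ and subdiagonal $1/4$. Let $S$ be the reversal matrix. Then $SG$ is Hermitian, and $S$ is unitarily similar to $-iJ$. In terms of the Chebyshev polynomials $U_j$ of the second kind,
$$\big[(t-G)^{-1}\big]_{jk}=2^{k-j+1}\,U_{\min(j,k)-1}(t)\,U_{n-\max(j,k)}(t)/U_n(t).$$
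The $n-1$ points $t=\cos\big((l+\frac12)\pi/(n+1)\big)$, $1\le l<n$, separate the eigenvalues. At these points $|U_n|\ge1$ and $|U_j|\le j+1$. Summing the moduli of the entries gives $\|(t-G)^{-1}\|\le2^{n+4}$.

Hence, for Hermitian $E$ with $\|E\|\le\ep:=2^{-n-5}$, the real monic polynomial $\det(t-G-SE)$ keeps its signs at these points. All its roots are therefore real. On the other hand, the residues of the $(1,n)$ entry $2^n/U_n(t)$ have moduli summing to $2^{n-1}$. So some $f$ with values $\pm1$ on $\sigma(G)$ has $\|f(G)\|\ge2^{n-1}$. Every eigenvector matrix thus has condition number at least $1/(64\ep)$, while $\|G\|\le5/4$.\eop

\subsection{The structured distance to a multiple eigenvalue}

In this subsection perturbations are measured with $M=2$. Consider a structured matrix or polynomial with $N$ distinct eigenvalues, where $N$ is the order of the matrix or of $C_P$. Let $d^\S$ be the structured distance to the problems with fewer than $N$ distinct finite eigenvalues or with $\det P\equiv0$. Let $\gamma^\S$ be the supremum of those $\ep$ for which $\sps$ is bounded and has $N$ connected components.

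We need a connectivity statement of the type studied in \cite{LM}.

\begin{lemma}\label{conn}
Let $G_1,G_2$ be Hermitian. Let $\Omega\subset\R^2$ be closed and convex, with $\Omega-(s,0)\subset\Omega$ for all $s\ge0$. Then the unit vectors $x$ with $(x^HG_1x,x^HG_2x)\in\Omega$ form a connected subset of complex projective space.
\end{lemma}

\pf The projective line through two such points is a sphere in $\R^3$, on which the pair of quadratic forms is an affine map. If this map has rank at most one, the preimage of $\Omega$ is a zone of the sphere, which is connected. Otherwise the map sends two closed hemispheres homeomorphically onto a filled ellipse. The preimage of $\Omega$ is then the union of two copies of a convex set. They meet, because $\Omega$ reaches the boundary of the ellipse.\eop

\begin{theorem}\label{wilk}
For a complex Hamiltonian matrix with simple eigenvalues, $d^\S=\gamma^\S$. For a Hermitian, skew-Hermitian, $H$-even or $H$-odd polynomial with $mn$ distinct finite eigenvalues,
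$$\gamma^\S\le d^\S\le\sqrt2\,\gamma^\S.$$
\end{theorem}

\pf Suppose that $\sps$ is bounded and has $N$ components. Along a segment of admissible perturbations, the leading coefficient stays nonsingular and the number of eigenvalues in each component is constant. Every component therefore contains exactly one eigenvalue of each perturbed problem. This gives $\gamma^\S\le d^\S$.

Conversely, let $\ep<d^\S$, and let $\mathcal B_\ep$ be the closed ball of structured perturbations. On this convex set the eigenvalues and eigenlines have continuous labellings $\lambda_k(\Delta)$ and $x_k(\Delta)$, $1\le k\le N$. For fixed $z$, consider the compact sets
$$V_k=\{x_k(\Delta):\ \Delta\in\mathcal B_\ep,\ \lambda_k(\Delta)=z\}.$$
They are disjoint. Indeed, if two perturbations have the same eigenpair $(z,x)$, then so does the segment between them, and the label is constant along it. Their union is $V(z,\ep):=\{x:\eta_2^\S(z,x)\le\ep\}$.

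Recall that a Hermitian matrix can map a unit vector $x$ to $r$ exactly when $x^Hr$ is real, and that a scaled reflector then does so with norm $\|r\|$. In the notation of Section~\ref{ham}, $V(z,\ep)$ is thus defined by $\|P(z)x\|\le\ep$, together with $x^HSx=0$ if $z$ is not real. It is connected by Lemma~\ref{conn}, so at most one $V_k$ is nonempty. The $N$ compact connected sets $\lambda_k(\mathcal B_\ep)$ are therefore disjoint. This proves $\gamma^\S\ge d^\S$ for Hamiltonian matrices.

For polynomials we may assume that $P$ is Hermitian. If $z$ is real, then $\eta_2^\S(z,x)=\|P(z)x\|/\|\Lambda(z)\|$, and $V(z,\ep)$ is connected. If $z$ is not real, then by \cite[Section 3.3]{AA}, in the notation of Section~\ref{herm},
$$\eta_2^\S(z,x)^2=\|\Theta_za\|^2+\|r\|^2/\|\Lambda(z)\|^2.$$
Choose $|\omega|=1$ so that the real and imaginary parts of $\omega\Lambda(z)$ are orthogonal, with squared norms $g_1\ge g_2>0$. Write $\omega a(z)=w_1+iw_2$ and $\tau=g_2/g_1\le1$. Then $\|\Theta_za\|^2=w_1^2/g_1+w_2^2/g_2$, and so
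$$\|\Lambda(z)\|^2\,\eta_2^\S(z,x)^2=\|P(z)x\|^2+\tau w_1^2+w_2^2/\tau.$$
Since $\tau w_1^2\le\|P(z)x\|^2$, the set
$$\{x:\ \|P(z)x\|^2+w_2^2/\tau\le\ep^2\|\Lambda(z)\|^2/2\}$$
lies between $V(z,\ep/\sqrt2)$ and $V(z,\ep)$. It is connected by Lemma~\ref{conn}. For every $z$, therefore, $V(z,\ep/\sqrt2)$ meets at most one $V_k$. The sets $\lambda_k(\mathcal B_{\ep/\sqrt2})$ are disjoint, and $\gamma^\S\ge d^\S/\sqrt2$.\eop

Together with Theorem~\ref{main}, this shows that an ill-conditioned eigenvector basis forces a nearby degeneracy within the structure.

\begin{corollary}
In the setting of Theorem~\ref{wilk}, put $\kappa=\|H\|/d^\S$ or $\kappa=\nrm{P}_2/d^\S$. Then $H$, respectively $C_P$, has an eigenvector matrix of condition number at most $c\,\kappa^2\log(2\kappa)$, where $c$ is independent of $n$.
\end{corollary}

\pf We have $d^\S\le\|H\|$, respectively $d^\S\le\smin(A_m)$. Take $\ep=d^\S/2$. Then $\sps$ has $N$ components and is a complete $K$-spectral set by Theorem~\ref{main}. Paulsen's theorem \cite[Theorem 9.1]{Pa} states that a unital homomorphism of an operator algebra with completely bounded norm at most $K$ becomes completely contractive after a similarity of condition number at most $K$. Apply it to the locally constant functions on $\sps$. After the similarity, the $N$ spectral projectors have norm one and hence are orthogonal projectors. The transformed matrix is normal, which proves the claim.\eop

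\noindent{\bf Conclusion.}
For the eight symmetry classes, with $\ep<\smin(A_m)$, and for complex Hamiltonian and real matrices, a structured pseudospectrum bounds every holomorphic function of the underlying matrix with a constant independent of the dimension. The structured backward error supplies what the proof needs: it is Lipschitz off the axis of symmetry, and where its extension to the axis is not small, nearby eigenvalues have a common type or are isolated. Three quantitative questions remain open here. The bounds in Theorems~\ref{main} and~\ref{lower} differ by a factor $\log^2\kappa$, the dependence on the degree has not been tracked, and the factor $\sqrt2$ in Theorem~\ref{wilk} is not claimed to be sharp.

\end{document}
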